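# Limits of Reverse Edge Cut-Set Bounds for Secure Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure unicast over acyclic unit-capacity networks in which every node can generate keys and any $z$ edges may be wiretapped. For every $z\ge8$ we construct a network whose secrecy capacity lies between 1 and 16, even with nonlinear codes, although rate $z/(7\log_2z)$ is achievable against each wiretap set separately. Every upper bound that treats wiretap sets one at a time can therefore be off by a factor $\Omega(z/\log z)$. The reverse edge cut-set bound of Huang, Ho, Langberg and Kliewer is of this kind, and its worst-case factor is $\Theta(z)$. We also give a code showing that $z/\log z$ is the exact order for the best such bound when each directed path has a bounded number of branching nodes.

## I. Introduction

A source $S$ is to send a message to a sink $D$ across a noiseless network while a wiretapper reads some of the edges. Cai and Yeung [1] solved the case in which edges have unit capacity, any $z$ of them may be tapped, and only $S$ has randomness. If the min-cut is $\lambda\ge z$, the secrecy capacity is then $\lambda-z$, whether or not the location of the taps is known. Keys generated at other nodes can raise the rate [2]. The capacity is known for acyclic networks with a single key-generating node [3], but the general problem is as hard as multiple-unicast network coding [4].

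Huang, Ho, Langberg and Kliewer [5] gave an explicit upper bound for the general problem. It credits a backward edge of a cut when that edge can deliver a key to a tapped forward edge. They showed that the bound is optimal given the cut and this connectivity pattern. They proposed improving it with finer information, such as min-cuts from backward to forward edges.

This paper determines how much such refinements can gain. The bound of [5] is *setwise*: it bounds the capacity against each wiretap set separately and takes the minimum. The best setwise bound is the capacity $\beta$ when the wiretap set is announced in advance. We construct networks in which $\beta=\Omega(z/\log z)$ while the true capacity is at most 16. The closest earlier result we know is due to Cui, Ho and Kliewer [6]. In their example, hiding the location of the taps lowers the capacity from 2 to at most $5/3$, and either the vulnerable edges are restricted or the capacities are unequal. Our networks have unit capacities, and every edge is vulnerable.

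The construction uses many parallel paths that pass through a long sequence of stages. Each stage splits the paths into groups of $t$. A group can carry a secret past a wiretapper at that stage, but only to the extent that its $t$ paths carry the same part of the message. This is easy to arrange for one grouping, but no code can arrange it at a high rate for all groupings.

Finally, we show that the construction is nearly extremal among acyclic unit-capacity networks. The bound of [5] is always within a factor $z+1$ of capacity and can be off by $z/2$. A setwise refinement can thus improve the worst-case factor by at most $O(\log z)$. If the number of branching nodes on each directed path is bounded, a code built from polynomial ideals shows that $\beta$ attains this improvement. Without that restriction we leave a logarithmic gap.

## II. Models

The network $\mathcal G=(\mathcal V,\mathcal E)$ is acyclic, with unit-capacity edges that may be parallel. We assume that every node has a directed path to $D$, since other nodes do not affect the capacity. A *fork* is a node with at least one incoming edge and at least two outgoing edges. The *fork depth* is the largest number of forks on a directed path.

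The source holds a uniform message $M$, and all nodes have independent private randomness. The signal $X_e$ on an edge is any function of what its tail holds and receives. All signals take values in one finite alphabet, whose size is the base of all entropies. Thus $H(X_e)\le1$ and the rate is $H(M)$.

For a nonempty collection $\mathcal A$ of wiretap sets, the secrecy capacity $\mathfrak C=\mathfrak C(\mathcal A)$ is the supremum of rates at which $D$ recovers $M$ and $I(M;X(A))=0$ for all $A\in\mathcal A$. Write $\mathcal A_z$ for the collection of all sets of at most $z$ edges. The *known-location capacity* is
$$\beta=\min_{A\in\mathcal A}\mathfrak C(\{A\}).$$

We recall the bound of [5]. Take a cut $V$ with $S\in V$, $D\notin V$ and $x$ forward edges. Let $A_V$ be the set of edges of $A$ that cross it in either direction. Consider matrices with a row for each edge of $A_V$ and a column for each backward edge. The row of a backward edge may be nonzero only in its own column. The row of a forward edge may be nonzero only at backward edges whose heads reach its tail inside $V$. Let $\operatorname{rk}(V,A)$ be the largest rank of such a matrix. Theorem 1 of [5], applied to $\{A\}$, gives $\mathfrak C(\{A\})\le x+\operatorname{rk}(V,A)-|A_V|$. Hence
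$$\mathfrak C\le\beta\le\mathfrak B:=\min_{V,\ A\in\mathcal A}\big(x+\operatorname{rk}(V,A)-|A_V|\big).$$

## III. Limits of Cut-set Bounds

We begin with a lemma that supplies all of our codes. Its one-dimensional case is the known fact that an untapped undirected path suffices for secrecy [7]. See [8] for a version with corrupted nodes and [9] for a formulation by flows.

**Lemma 1.** *Let $L$ be a finite vector space over $\mathbb F_q$. Give each edge a subspace $L_e\subseteq L$ of dimension at most $w$, such that $L_e\subseteq\sum_{e'\in\mathrm{Out}(v)}L_{e'}$ whenever $e$ enters $v\ne D$. Let $I_A$ be the sum of the spaces $\bigcap_{e\in P}L_e$ over all undirected $S$–$D$ paths $P$ avoiding $A$. Then $\mathfrak C(\mathcal A)\ge\min_{A\in\mathcal A}\dim I_A/w$.*

*Proof.* Let $r=\min_A\dim I_A$. Extending the field preserves all dimensions. By the Schwartz–Zippel lemma we may therefore assume that some linear map $\varphi:L\to\mathbb F_q^r$ maps every $I_A$ onto $\mathbb F_q^r$. Take $M\in\mathbb F_q^r$.

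A *flow* assigns a vector of $L_e$ to each edge $e$, with conservation at all nodes except $S$ and $D$. Its *value* is the net outflow of $S$, which equals the inflow of $D$. In topological order, each node other than $D$ chooses its outgoing vectors uniformly subject to one constraint. At $S$ the constraint is $\varphi(\text{net outflow})=M$, and elsewhere it is conservation. The hypothesis guarantees a solution, noting that $I_A\subseteq\sum_{e\in\mathrm{Out}(S)}L_e$. The number of solutions does not depend on the node's inputs. So, given $M$, the signals are uniform over the flows with $\varphi(\text{value})=M$, and $D$ decodes.

For each $m$, some sum of flows along paths avoiding $A$ has $\varphi(\text{value})=m$. Adding this flow is a bijection from the flows for message $0$ to those for message $m$, and it preserves $X(A)$. ∎

We can now state the main result.

**Theorem 1.** *Let $z$ and $t\ge2$ be integers with $n:=\lfloor z/(2t-2)\rfloor\ge2^t$. There is an acyclic unit-capacity network with $z^{O(t)}$ edges and fork depth 1 in which, for $\mathcal A=\mathcal A_z$,*
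$$\beta\ge\frac{3n}{8}\qquad\text{and}\qquad\mathfrak C\le4n^{1/t}.$$
*Moreover, $\mathfrak C(\mathcal A')\ge3n/(8k)$ for every $\mathcal A'\subseteq\mathcal A_z$ consisting of $k\ge1$ sets.*

**Corollary 1.** *For every $z\ge8$ there is an acyclic unit-capacity network of fork depth 1 with $1\le\mathfrak C(\mathcal A_z)\le16$ and $\beta\ge z/(7\log_2z)$.*

The last assertion of the theorem shows that examining a bounded number of wiretap sets jointly does not remove the gap. The rest of this section proves both statements. The network is built as follows.

1) *Lanes.* There are $tn$ lanes, of which $\lceil t/2\rceil n$ are called odd and the rest even. Lane $c$ is a path $S\to v_{c,0}\to\dots\to v_{c,N}\to D$. Its edge from $v_{c,\sigma-1}$ to $v_{c,\sigma}$ belongs to *stage* $\sigma$.

2) *Common keys.* A *bundle* is a set of $2z$ parallel edges, and a *key node* is a node with no incoming edges. For $0\le\sigma\le N$, a key node $k_\sigma$ has a bundle to every $v_{c,\sigma}$. There are also bundles $k_0\to S$ and $k_N\to D$.

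3) *Cells.* A *type* is a sequence $(c_1,\dots,c_t)$ of distinct lanes in which $c_j$ has the parity of $j$. A *cell* of this type in stage $\sigma$ has $t$ nodes called *positions*. For $j\le t-2$, position $j$ is a new node whose only outgoing edge goes to $v_{c_j,\sigma}$. For $j\in\{t-1,t\}$, position $j$ is $v_{c_j,\sigma-1}$ if $j$ is odd and $v_{c_j,\sigma}$ if $j$ is even. Arrange the positions in the row
$$\dots,5,3,1,2,4,6,\dots$$
and give each two neighbours a new key node with a bundle to both. The row is then an undirected chain of bundles across stage $\sigma$.

4) *Blocks.* A *pattern* is a set of $n$ types that uses every lane once. Each stage has one cell for each type of some pattern. By symmetry, a uniform member of a uniform pattern is a uniform type. By Carathéodory's theorem, this remains true for some distribution $\mu$ supported on at most $(tn)^t$ patterns. A *block* is a run of stages, one for each of these patterns. The network consists of $(3n)^{t-1}$ consecutive blocks, which determines $N$.

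The network is acyclic and has $z^{O(t)}$ edges. Its only fork is $S$.

**Lemma 2.** *Any $k$ sets of $\mathcal A_z$ together admit secrecy rate $3n/(8k)$.*

*Proof.* First fix one set $A$. Count only taps on lane edges of stages $1,\dots,N$, and let $n_0$ and $n_1$ be the numbers of lanes with no tap and with one tap. Then $n_1+2(tn-n_0-n_1)\le z\le(2t-2)n+2t-3$. Hence $n_0+n_1/2\ge n-t+1=:m$.

Form disjoint *teams* of lanes. Each untapped lane is a team. Next, for as long as possible, make a team of two once-tapped lanes that are tapped in different stages. The remaining once-tapped lanes are all tapped in one stage $\sigma$, and each is a team by itself. This gives at least $m$ teams. Keep $m\le n$ of them, and assign a different cell of stage $\sigma$ to each kept team of the last kind.

For team $i$, let the subgraph $H_i$ consist of:

- its lanes and, if it has a cell, the lanes of that cell and the outgoing edges of the cell's positions $1,\dots,t-2$;
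- one untapped edge from each bundle of its cell, and from each bundle that leads from a common key node to one of these lanes, to $S$ or to $D$.

Every bundle has at least $z\ge m$ untapped edges, so different teams can use different bundle edges. A lane lies in at most one team and at most one assigned cell. Thus every edge lies in at most two of the $H_i$. Every edge of $H_i$ that does not enter $D$ is followed by another edge of $H_i$.

The undirected graph $H_i-A$ connects $S$ to $D$. Indeed, the common key nodes join its lane nodes of equal second index and attach $S$ and $D$. Each stage is crossed by an untapped lane edge or by the row of the cell.

Apply Lemma 1 with $L=\mathbb F_q^m$ and $L_e$ spanned by the unit vectors indexed by $\{i:e\in H_i\}$. Then $I_A=L$ and $w=2$. For $k$ sets, add the $k$ resulting spaces on each edge, which gives $w=2k$. Finally, $m\ge3n/4$ because $t-1\le2^t/4\le n/4$. ∎

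We turn to the converse. Fix any code that is secure against $\mathcal A_z$. Let $Y_c$ be the signal that lane $c$ delivers to $D$, and collect these by parity into $Y_{\rm odd}$ and $Y_{\rm ev}$. For a cell $g$, let $Z_{g,j}$ be what $g$ sends into its $j$-th lane. This is the signal on one edge if $j\le t-2$, and on a bundle otherwise. Let $\Omega$ consist of $M$ and the randomness of $S$, $D$, the lane nodes and the common key nodes.

The construction gives three facts.

- $\Omega$ and the tuples $(Z_{g,1},\dots,Z_{g,t})$ of the different cells are mutually independent.
- $Y_c$ is a function of $\Omega$ and the signals $Z_{g,j}$ sent into lane $c$.
- If one position is removed from the row of a cell, the signals on one side of it are independent of those on the other side.

A *state* $J$ is a set of pairs $(g,r)$ with $2\le r\le t$, in which no cell occurs twice. The pair $(g,r)$ *hides* $Z_{g,r-1}$ and $Z_{g,r}$. The two lanes receiving these signals are its *ends*, one odd and one even. Let $Z_J$ be the hidden signals, and let $Q_J$ consist of $\Omega$ and all the other $Z_{g,j}$. Define
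$$h_c(J)=H(Y_c\mid Q_J)\in[0,1],\qquad F(J)=I(Y_{\rm odd};Y_{\rm ev}\mid Q_J),$$
and write $\Delta_c(P\mid J)=h_c(J\cup P)-h_c(J)$ whenever $J\cup P$ is a state.

**Lemma 3.**

1. *On the subsets of any state, $h_c$ is nondecreasing and submodular.*
2. *If $J\cup P$ is a state and every pair in $P$ has $c$ as an end, then $F(J\cup P)\le F(J)+\Delta_c(P\mid J)$.*
3. *Let $2\le r<t$, and let $\Gamma$ be a set of cells that do not occur in $J$ and whose $r$-th lane is $c$. Then $\Delta_c(\Gamma\times\{r+1\}\mid J)\le\Delta_c(\Gamma\times\{r\}\mid J)$.*

*Proof.* Given $Q_J$, the hidden signals of different cells are mutually independent.

(1) For $P$ disjoint from $J$ we have $\Delta_c(P\mid J)=I(Y_c;Z_P\mid Q_{J\cup P})\ge0$. If $J\subseteq J'$ and $P$ is disjoint from $J'$, then
$$\Delta_c(P\mid J')\le I(Y_c,Z_{J'\setminus J};Z_P\mid Q_{J'\cup P})=\Delta_c(P\mid J).$$

(2) We may assume that $P$ is disjoint from $J$ and, by symmetry, that $c$ is odd. The chain rule gives
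$$F(J\cup P)\le I(Y_{\rm odd};Z_P,Y_{\rm ev}\mid Q_{J\cup P})=I(Y_{\rm odd};Z_P\mid Q_{J\cup P})+F(J).$$
Given $Q_{J\cup P}$, the variable $(Y_c,Z_P)$ depends only on pairs whose odd end is $c$. The other odd outputs depend only on the remaining pairs. So the first term on the right equals $I(Y_c;Z_P\mid Q_{J\cup P})$.

(3) Split $Q_{J\cup(\Gamma\times\{r\})}$ into $O=(Z_{g,j}:g\in\Gamma,\ j=r+1,r+3,\dots)$ and the rest, $Q^\circ$. Positions $r-1,r+1,r+3,\dots$ feed lanes of the parity opposite to $c$. Removing position $r-1$ from each row of $\Gamma$ therefore shows that $O$ is independent of $(Q^\circ,Y_c)$. Hence $h_c(J\cup(\Gamma\times\{r\}))=H(Y_c\mid Q^\circ)$. The claim follows because $Q^\circ$ is part of $Q_{J\cup(\Gamma\times\{r+1\})}$. ∎

Secrecy enters only through the next lemma.

**Lemma 4.** *Suppose a state $J$ contains $(g,t)$ for every cell $g$ of stage $\sigma$, and contains no cell of an earlier stage. Then $H(M)\le F(J)$.*

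*Proof.* Let $A$ consist of the $tn$ lane edges of stage $\sigma$ and the outgoing edges of positions $1,\dots,t-2$ of its cells. Then $|A|=(2t-2)n\le z$. Let $X_{\rm ev}$ be the signals on the even lane edges of stage $\sigma$.

Split $Q_J$ into $\Pi$ and $Q^+$. Here $\Pi$ consists of $M$, the signals $Z_{g,j}$ of earlier stages, and the randomness of $S$ and of all $v_{c,\sigma'}$ and $k_{\sigma'}$ with $\sigma'<\sigma$. Let $\Xi$ consist of the rest of $\Omega$ and all signals $Z_{g,j}$ of later stages. Then
$$\begin{aligned}
H(M)&\overset{(a)}{=}I(M;Y_{\rm ev}\mid X_{\rm ev},Y_{\rm odd},Q^+)\\
&\le I(\Pi,Y_{\rm odd};Y_{\rm ev}\mid X_{\rm ev},Q^+)\\
&\overset{(b)}{=}I(Y_{\rm odd};Y_{\rm ev}\mid\Pi,Q^+)=F(J).
\end{aligned}$$
For (a), the conditioning is a function of $(X(A),\Xi)$, and $\Xi$ is independent of $(M,X(A))$. By secrecy the conditioning is independent of $M$. Together with $Y_{\rm ev}$ it determines everything $D$ knows, and hence $M$.

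For (b), let $\Theta$ consist of $\Xi$ and the signals $Z_{g,j}$ of stage $\sigma$. It is independent of $\Pi$. Now $X_{\rm ev}$ is a function of $\Pi$, $Q^+$ is a function of $\Theta$, and $Y_{\rm ev}$ is a function of $(X_{\rm ev},\Theta)$. Thus $I(\Pi;Y_{\rm ev}\mid X_{\rm ev},Q^+)=0$. ∎

It remains to find such a state with $F$ small. We hide signals whenever doing so raises the average of $h_c$ by a fixed fraction of the cost in $F$. This rule was suggested by Petridis's extremal-ratio proof of Plünnecke's inequality [10]. The choice of interval below is a telescoping argument of the kind used in correlation rounding [11].

*Proof (of Theorem 1).* Lemma 2 gives the lower bounds. For the upper bound put $\rho=n^{1/t}\ge2$. Let $\Phi(J)\in[0,2]$ be the average of $h_c(J)$ over odd lanes plus its average over even lanes.

Let $(c_1,\dots,c_t)$ be a uniformly random type, and put $\tau_r=(c_1,\dots,c_r)$. Given $\tau_r$, the lane $c_{r+1}$ is uniform on at least a fraction $1-1/n\ge3/4$ of the lanes of its parity. For a prefix $\pi$ and a set $\mathcal W$ of stages, let $P_r(\pi,\mathcal W)$ be the set of pairs $(g,r)$ such that $g$ lies in $\mathcal W$ and its type begins with $\pi$.

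For $r=1,\dots,t$ we construct an interval $\mathcal W_r$ of $(3n)^{t-r}$ blocks, and a state $J_r$ whose cells all come after $\mathcal W_r$. Put $\gamma_1=1$ and
$$\gamma_r=\mathbb E\,\Delta_{c_r}\big(P_r(\tau_r,\mathcal W_r)\mid J_r\big)\qquad(r\ge2).$$
The construction will satisfy
$$F(J_r)\le\tfrac43\rho\,\Phi(J_r)\quad(r\le t),\qquad\gamma_{r+1}\le\frac{\gamma_r}{\rho}+\frac1{3n}\quad(r<t).\tag{1}$$

Start with $J_1=\emptyset$, for which $F=0$, and let $\mathcal W_1$ contain all stages. Suppose $J_r$ and $\mathcal W_r$ are given, with $r<t$, and write $P$ for $P_{r+1}$. All states built in this step are subsets of the state $J_r\cup\{(g,r+1):g\text{ in }\mathcal W_r\}$, so Lemma 3(1) applies to them. For a prefix $\pi$ of length $r$ with last lane $c$, set
$$u(\pi)=\Delta_c\big(P(\pi,\mathcal W_r)\mid J_r\big).$$
Then $\mathbb E\,u(\tau_r)\le\gamma_r$. This follows from $h_c\le1$ if $r=1$, and from Lemma 3(3) otherwise.

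*Choosing the interval.* Divide $\mathcal W_r$ into $3n$ equal intervals. For one of them, $\mathcal U$, let $\mathcal U^+$ be the part of $\mathcal W_r$ after it. The $3n$ numbers
$$\eta(\mathcal U)=\mathbb E\,\Delta_{c_{r+1}}\big(P(\tau_{r+1},\mathcal U)\mid J_r\cup P(\tau_{r+1},\mathcal U^+)\big)$$
telescope to a sum of at most 1. Fix $\mathcal U$ with $\eta(\mathcal U)\le1/(3n)$, and set $\mathcal W_{r+1}=\mathcal U$.

*Choosing the state.* Begin with $J=J_r$ and visit each prefix $\pi$ of length $r$ once. Add $P(\pi,\mathcal U^+)$ to $J$ if
$$G(\pi,J):=\mathbb E\Big[\Delta_{c_{r+1}}\big(P(\tau_{r+1},\mathcal U^+)\mid J\big)\Bigm|\tau_r=\pi\Big]\ge\frac{u(\pi)}{\rho}.$$
Let $J_{r+1}$ be the final state.

All pairs in $P(\pi,\mathcal U^+)$ have the last lane of $\pi$ as an end. By Lemma 3(1) and (2), adding them raises $F$ by at most $u(\pi)$. The addition lowers no $h_c$. For each lane $c$ that can follow $\pi$, it raises $h_c$ by at least $\Delta_c(P(\pi c,\mathcal U^+)\mid J)$. So it raises $\Phi$ by at least $\frac34G(\pi,J)\ge3u(\pi)/(4\rho)$. This proves the first part of (1) for $J_{r+1}$.

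At the end, $G(\pi,J_{r+1})\le u(\pi)/\rho$ for every $\pi$. Indeed, the left side is zero if $\pi$ was accepted. If $\pi$ was rejected, the inequality held at that time and persists by submodularity. Therefore
$$\begin{aligned}
\gamma_{r+1}&\overset{(c)}{\le}\mathbb E\,\Delta_{c_{r+1}}\big(P(\tau_{r+1},\mathcal U\cup\mathcal U^+)\mid J_{r+1}\big)\\
&\overset{(d)}{\le}\mathbb E\,G(\tau_r,J_{r+1})+\eta(\mathcal U)\le\frac{\gamma_r}{\rho}+\frac1{3n}.
\end{aligned}$$
Here (c) is monotonicity. In (d) we add the cells of $\mathcal U^+$ first, and then use submodularity with $J_r\subseteq J_{r+1}$. This completes the construction.

Since $\rho\ge2$, (1) gives $F(J_t)\le8\rho/3$ and $\gamma_t\le\rho^{1-t}+2/(3n)$. The interval $\mathcal W_t$ is a single block. Let $c(g)$ denote the $t$-th lane of $g$. Averaging over the stages of this block with the distribution $\mu$, and using monotonicity, we find a stage $\sigma$ with
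$$\sum_{g\text{ in stage }\sigma}\Delta_{c(g)}\big(\{(g,t)\}\mid J_t\big)\le n\gamma_t.$$
Add these $n$ pairs to $J_t$ one at a time. By Lemma 3(1) and (2), $F$ grows by at most $n\gamma_t\le\rho+2/3$. Lemma 4 applies to the resulting state, so
$$H(M)\le\tfrac83\rho+\rho+\tfrac23\le4\rho.\qquad∎$$

If decoding or secrecy is imperfect, step (a) loses only the equivocation at $D$ plus $I(M;X(A))$. The upper bound therefore also holds under vanishing error and weak secrecy.

*Proof (of Corollary 1).* Take the largest $t$ with $(2t-2)2^t\le z$. Then $2\le t\le\log_2z$ and $2^t\le n<2^{t+2}$, so $\mathfrak C\le16$. Since $n\ge4$, we have $n\ge\frac45\cdot\frac{z}{2t-2}$, so $\beta\ge3z/(20\log_2z)$. The proof of Lemma 2 shows that every wiretap set is avoided by an undirected $S$–$D$ path. Lemma 1 with $L_e=L=\mathbb F_q$ gives $\mathfrak C\ge1$. ∎

## IV. Achievability

This section shows that the gap in Corollary 1 cannot be much larger. Here $\mathcal A$ is any nonempty subcollection of $\mathcal A_z$, with $z\ge1$. The first guarantee is a direct combination of [1] and [7].

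**Lemma 5.** *We have $\mathfrak B\le(z+1)\mathfrak C$. If $\mathfrak B>0$, then $\mathfrak C\ge\max(1,\mathfrak B-z)$.*

*Proof.* Suppose some $A\in\mathcal A$ contains all edges crossing some cut. The rank is at most the number of backward edges, so $\mathfrak B=0$. Otherwise, Lemma 1 with $L_e=L=\mathbb F_q$ gives $\mathfrak C\ge1$. Since $\operatorname{rk}(V,A)\le|A_V|$, the bound $\mathfrak B$ is at most the min-cut $\lambda$, and $\mathfrak C\ge\lambda-z$ by [1]. Thus $\mathfrak B\le\mathfrak C+z\le(z+1)\mathfrak C$. ∎

To go further we need a graph-theoretic consequence of $\beta$ being large. Given $E_0\subseteq\mathcal E$, call an edge *live* if it begins a directed path to $D$ that avoids $E_0$. Call a node live if it is $D$ or the tail of a live edge. The next proof adapts the standard converse for key agreement by public discussion [12].

**Lemma 6.** *If every undirected $S$–$D$ path of live edges meets $A$, then $\mathfrak C(\{A\})\le2|E_0|$.*

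*Proof.* Let $V_D$ be the set of nodes joined to $D$ by undirected paths of live edges outside $A$. Then $S\notin V_D$. Let $\omega_D$ be the randomness of these nodes, and let $\omega_S$ consist of $M$ and all other randomness. Let $E_1$ consist of $E_0$ and the live edges of $A$, and reveal its signals in topological order.

An edge entering a live node is live or lies in $E_0$. Hence the signal on a live edge is a function of the earlier revealed signals and just one of $\omega_S,\omega_D$. Revealing it cannot increase the conditional mutual information of $\omega_S$ and $\omega_D$. Revealing an edge of $E_0$ increases it by at most 1. So $I(\omega_S;\omega_D\mid X(E_1))\le|E_0|$. The view of $D$ is a function of $(\omega_D,X(E_1))$, and therefore
$$H(M)\le I(M;X(E_1))+|E_0|\le I(M;X(A))+2|E_0|.\qquad∎$$

Lemma 6 also shows that the factor in Lemma 5 has the right order. Take bundles $S\to a$, $S\to b$, $k\to a$ and $k\to D$, one edge $a\to b$, and $z$ edges $b\to D$, with $\mathcal A=\mathcal A_z$. The fork depth is at most 1. A cut with a forward bundle gives a value of at least $z$. The only other cut is $\{S,a,b\}$, where $x=z$ and $\operatorname{rk}(V,A)=|A_V|$ for all $A$. So $\mathfrak B=z$. Tapping the edges $b\to D$ and taking $E_0=\{(a,b)\}$ gives $\mathfrak C\le2$.

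The direct min-cut refinement of $\mathfrak B$ detects this bottleneck. It counts the untapped forward edges, plus a smallest edge set that meets all directed paths inside $V$ from untapped backward edges to tapped forward edges. If $E_0$ consists of all the edges counted, then no untapped edge crossing the cut is live. By Lemma 6 the count is at least $\beta/2$, so this refinement is still $\Omega(z/\log z)$ on the networks of Corollary 1.

We now construct a code from the hypothesis that $\beta$ is large. Assign to each edge a linear form $\ell_e\in\mathbb F_q[x_1,\dots,x_k]$, where $k\ge|\mathrm{In}(D)|$. The edges entering $D$ get distinct variables. Every other edge gets a generic linear combination of the forms leaving its head. By Lindström's lemma [13], for large $q$ the coefficients can be chosen so that the following holds for every $E'\subseteq\mathcal E$:

> The rank of $\{\ell_e:e\in E'\}$ is the largest number of edge-disjoint directed paths that begin with an edge of $E'$ and end at $D$.

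Let $L$ be the space of homogeneous polynomials of degree $m$, and let $L_e$ consist of the multiples of $\ell_e$ in $L$. These spaces satisfy the hypothesis of Lemma 1. As in asymptotic interference alignment [14], multiplication creates large overlaps between spaces that come from generic coefficients.

**Theorem 2.** *Suppose $\mathcal G$ is acyclic with unit capacities and fork depth at most $d$, that $\mathcal A\subseteq\mathcal A_z$, and that $\beta>0$. Then*
$$\mathfrak C\ge\tfrac15\,\beta^{1/\delta},\qquad\text{where }\delta=2(d+1)\lceil4z/\beta\rceil.$$
*Consequently $\beta\le120(d+1)\dfrac{z}{\ln z}\,\mathfrak C$ for $z\ge2$.*

*Proof.* Put $s=\lceil4z/\beta\rceil$ and $K=\lceil\beta/(4\delta)\rceil$, and fix $A\in\mathcal A$. We find $K$ undirected $S$–$D$ paths avoiding $A$ with two properties. Each carries at most $\delta$ forms, counted up to scalars. No form on a path lies in the span of the forms on earlier paths.

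Suppose $j<K$ paths have been found, and let $U$ be the span of their forms. Apply the rank property and Menger's theorem to $E'=\{e:\ell_e\in U\}$. We obtain a set $E_0$ with $|E_0|\le j\delta<\beta/4$ for which no live edge has its form in $U$.

Call $D$ and the live edges of $A$ *terminals*. A node *sees* a terminal if a possibly empty directed path of untapped live edges leads from it to $D$ or to the tail of that edge, respectively. Two terminals are adjacent if some node sees both. Give level 1 to the terminals seen by $S$, and assign the other levels by breadth-first search. Unreached terminals have level $\infty$.

We claim that $D$ has level at most $s$. Otherwise some level $i\le s$ consists of at most $z/s\le\beta/4$ edges. Add these to $E_0$, and redefine liveness and seeing accordingly. Every live node sees a terminal, and none sees one of level $i$. The terminals seen by one node were pairwise adjacent, so their levels are all below $i$ or all above $i$. Call the node *near* or *far* accordingly.

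The tail of an untapped live edge sees whatever its head sees, so both ends are of the same kind. But $D$ is far, while $S$ is near or not live. Lemma 6, applied to the enlarged set, gives $\mathfrak C(\{A\})<\beta$. This contradiction proves the claim.

With the original $E_0$, the claim yields an undirected walk from $S$ to $D$ made of at most $2s-1$ directed paths of untapped live edges. Along a directed path, the form changes by more than a scalar only at a fork. So the walk carries at most $(2s-1)(d+1)\le\delta$ forms. Any $S$–$D$ path within it serves as path $j+1$.

Let $f_j$ be the product of the distinct forms on path $j$. Every multiple of $f_j$ in $L$ lies in $L_e$ for all edges $e$ of that path. Hence $I_A$ contains the degree-$m$ part of the ideal $(f_1,\dots,f_K)$.

Any choice of one linear factor from each $f_j$ is linearly independent, so this ideal has height $K$. Homogeneous polynomials that generate an ideal of height equal to their number form a regular sequence [15]. The quotient by our ideal therefore has Hilbert series $\prod_j(1-y^{\deg f_j})/(1-y)^k$. Writing $\nu_m=\binom{m+k-1}{m}=\dim L$, we obtain
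$$\nu_m-\dim I_A\le\sum_{T\subseteq\{1,\dots,K\}}(-1)^{|T|}\,\nu_{m-\sum_{j\in T}\deg f_j}.$$

Let $m,k\to\infty$ with $m/(m+k)\to p:=K^{-1/\delta}$. Then $\nu_{m-i}/\nu_m\to p^i$ for each fixed $i$. The right side divided by $\nu_m$ tends to
$$\prod_j(1-p^{\deg f_j})\le(1-1/K)^K\le1/\mathrm e.$$
The spaces $L_e$ have dimension $\nu_{m-1}$ and do not depend on $A$. Lemma 1 now gives
$$\mathfrak C\ge\frac{1-1/\mathrm e}{p}\ge(1-1/\mathrm e)\Big(\frac{\beta}{4\delta}\Big)^{1/\delta}\ge\tfrac15\beta^{1/\delta},$$
because $(4\delta)^{1/\delta}\le\sqrt8$ for $\delta\ge2$.

For the last assertion, Lemma 5 gives $\beta/\mathfrak C\le2$ if $\beta\ge2z$, and $\beta/\mathfrak C\le\sqrt z$ if $\beta\le\sqrt z$. In the remaining range $\delta\le12(d+1)z/\beta$, so
$$\mathfrak C\ge\frac{\ln\beta}{5\delta}\ge\frac{\beta\ln z}{120(d+1)z}.\qquad∎$$

Combining Corollary 1, Lemma 5, the example after Lemma 6 and Theorem 2 gives the following.

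**Corollary 2.** *Fix $d\ge1$ and take $\mathcal A=\mathcal A_z$. Over acyclic unit-capacity networks with fork depth at most $d$ and $\mathfrak C>0$,*
$$\sup\frac{\mathfrak B}{\mathfrak C}=\Theta(z),\qquad\sup\frac{\beta}{\mathfrak C}=\Theta\Big(\frac{z}{\log z}\Big).$$

## V. Conclusion

On acyclic unit-capacity networks with $z$ taps, the reverse edge cut-set bound has worst-case factor $\Theta(z)$. No bound that treats wiretap sets separately can reduce this to $o(z/\log z)$, however much of the network it uses. For bounded fork depth, the known-location capacity attains that order. For unbounded fork depth we have shown only that the best setwise factor lies between $\Omega(z/\log z)$ and $z+1$. It would be interesting to know whether the dependence on $d$ in Theorem 2 can be removed.
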